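\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\EE}{\mathbb E}
\newcommand{\Rp}{{\mathbb R_+}}
\newcommand{\ba}{\mathbf a}
\newcommand{\cP}{\mathcal P}
\newcommand{\cG}{\mathcal G}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cC}{\mathcal C}
\newcommand{\cN}{\mathcal N}
\newcommand{\Ror}{R_{\rm oracle}}

\title{\bf Laplace deconvolution on a time window of arbitrary length:\\
an oracle inequality beyond the Laguerre basis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study recovery of a function from $n$ noisy values of its Laplace convolution, sampled on $[0,T]$.
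Comte, Cuenod, Pensky and Rozenholc proved that a penalized Laguerre estimator is within a factor
$\log n$ of its oracle, under a smoothness condition on the signal and an eigenvalue condition on the
design. We show that the eigenvalue condition forces $T/n^{1/3}\to\infty$, and that on shorter windows
the oracle risk itself diverges. We then construct an estimator which satisfies a non-asymptotic oracle
inequality for every $T$ and every square integrable function, with leading constant arbitrarily close
to one. The oracle ranges over all sums of an exponential polynomial with arbitrary nonnegative rates
and a piecewise polynomial on an arbitrary dyadic partition. For designs with gaps of order $T/n$, this
one estimator recovers the earlier bound without the smoothness condition, attains the minimax Sobolev
rates without a logarithmic loss, and beats the Laguerre oracle by a power of $T/n$ on functions with an
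interior singularity. A lower bound shows that our penalty for Laguerre models has the right order for
every window length.
\end{abstract}

\section{Introduction}

Suppose that one observes
\begin{equation}\label{model}
y_i=(g*f)(t_i)+\sigma\varepsilon_i,\quad i=1,\dots,n,\qquad (g*f)(t)=\int_0^t g(t-x)f(x)\,dx,
\end{equation}
at times $0\le t_1\le\dots\le t_n\le T$. The kernel $g$ and the noise level $\sigma>0$ are known, and $f$
is to be estimated. The errors are independent and $\EE e^{s\varepsilon_i}\le e^{\kappa s^2/2}$ for all real
$s$, with $\kappa$ known. This model arises in perfusion imaging and in fluorescence spectroscopy. Such
experiments have a limited duration, so one needs guarantees which hold when $T$ is fixed or grows slowly.

\subsection*{Laguerre projection estimators}

The starting point of this paper is Comte, Cuenod, Pensky and Rozenholc (2017), cited below as CCPR.
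Fix $a>0$, let $\phi_k(t)=\sqrt{2a}\,e^{-at}L_k(2at)$ be the Laguerre functions, and let $f_m$ be the
projection of $f\in L_2(\Rp)$ on $\phi_0,\dots,\phi_{m-1}$. CCPR regress the data on the matrix
$\Phi_M=(\phi_k(t_i))_{i\le n,\,k<M}$, where $M=n^{(1+\eta)/3}$ and $0<\eta<2$. Solving a triangular system
then gives an estimator of each $f_m$, $m\le M$, with integrated variance denoted by $\sigma^2Tn^{-1}v_m^2$.
The dimension is chosen by penalization, and the benchmark is
\begin{equation}\label{oracle}
\Ror=\min_{1\le m\le M}\left[\|f-f_m\|_\Rp^2+\sigma^2Tn^{-1}v_m^2\right].
\end{equation}
Besides Assumptions (A1) and (A2) on the kernel, recalled in Section~\ref{sec:not}, they use two conditions.
\begin{itemize}
\item[(A0)] $\sum_k k^4\langle g*f,\phi_k\rangle^2<\infty$.
\item[(A3)] For large $n$, the eigenvalues of $(n/T)(\Phi_M^T\Phi_M)^{-1}$ lie between two positive constants.
\end{itemize}
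Their Theorem 1 is an oracle inequality under (A0), with the factor $9$ in front of the squared bias.
Their Theorem 2 states that, under (A0)--(A3), the risk is $O(\Ror\log n)$.

Vareschi (2015) extended the method to noisy kernels, and Benhaddou, Pensky and Rajapakshage (2019) to
functional data. These extensions work with noisy Laguerre coefficients on the half-line, and do not treat
a short observation window.

\subsection*{Other statistical approaches}

Abramovich, Pensky and Rozenholc (2013) estimate the derivatives of $g*f$ by kernel smoothing. For designs
with gaps $O(T/n)$, $T\to\infty$ and sufficiently smooth $g$, they attain adaptively the rate
$(T^2/n)^{2s/(2s+2r+1)}$ over Sobolev balls of order $s$, and prove that it is minimax. Here $r$ is the degree
of ill-posedness. Their bound does not exploit fast decay of Laguerre coefficients. Johnstone and Paul (2014)
obtain adaptive rates over Besov balls for inverse problems in a wavelet sequence model. Exponential
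polynomials with unknown exponents are estimated from direct observations in Ostrovskii (2024), where earlier
work of Juditsky and Nemirovski on that problem is reviewed.

\subsection*{Contribution of the paper}

We first show that (A3) fails unless $T$ is at least of order $M$, and that $\Ror$ grows exponentially in $M$
when $T=o(M)$. Thus the results of CCPR give no guarantee on a bounded window. Our main result,
Theorem~\ref{th:main}, is an oracle inequality for a new estimator. For designs with gaps $O(T/n)$ it improves
on CCPR in three ways.
\begin{enumerate}
\item It holds for every $T$ and every $f\in L_2[0,T]$. Neither (A0) nor (A3) is assumed, and for bounded $T$
(A2) is not needed either.
\item The factor $9$ becomes $1+\theta$, for any fixed $\theta>0$.
\item The oracle is stronger. It chooses the scale $a$, or even $m$ different rates, and may add a piecewise
polynomial. As a result, the logarithm disappears on Sobolev balls, and the risk can be smaller than $\Ror$
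by a power of $T/n$ even when all the assumptions of CCPR hold.
\end{enumerate}
The main tool is a weighted Bernstein inequality for exponential polynomials on a finite interval
(Lemma~\ref{lem:bern}). It implies that all exponential polynomials of a given complexity are resolved by one
graded partition. Hence no union bound over the rates is required, and no Gram matrix is inverted.

Section~\ref{sec:est} constructs the estimator and states the oracle inequality. Section~\ref{sec:asymp}
derives rates and a lower bound, and Section~\ref{sec:disc} discusses limitations. The main proofs are in
Section~\ref{sec:proofs}, and the lemmas on which they rest are proved in the Appendix.

\section{Laplace deconvolution via exponential and piecewise polynomials}\label{sec:est}

\subsection{Notations and assumptions}\label{sec:not}

We write $\|\cdot\|_I$ for the norm of $L_2(I)$, and $\|\cdot\|_\tau$, $\langle\cdot,\cdot\rangle_\tau$ when
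$I=[0,\tau]$. The length of $I$ is $|I|$, differentiation is $D$, and $Xh=((g*h)(t_i))_{i\le n}$. The letters
$c,C$ denote positive constants which may change from line to line. To keep dyadic partitions simple, time is
measured in such units that $T$ is a positive integer. The assumptions on the kernel are those of CCPR.
\begin{itemize}
\item[(A1)] For some $r\ge1$, $g$ is $r$ times differentiable, $g,g^{(r)}\in L_1(\Rp)$, $g^{(j)}(0)=0$ for
$j\le r-2$, and $g^{(r-1)}(0)=B_r\ne0$.
\item[(A2)] The Laplace transform $G(s)$ of $g$ has no finite zeros with ${\rm Re}\,s\ge0$.
\end{itemize}
The design enters only through two positive numbers $\delta,\nu$ such that
\begin{equation}\label{design}
\#\{i:t_i\in I\}\ge\nu|I|\quad\text{for every interval }I=(x,x']\subset(0,T]\text{ with }|I|\ge\delta .
\end{equation}
We put $\gamma^2=\sigma^2/\nu$. A design is called \emph{regular} if the gaps between consecutive points of
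$0,t_1,\dots,t_n,T$ are at most $c_dT/n$ for a fixed $c_d$, as in Abramovich \emph{et al.} (2013). In that case
we take $\delta=1/\nu=2c_dT/n$, so that $\gamma^2=2c_d\sigma^2T/n$.

\subsection{The Laguerre estimator on a short window}

\begin{proposition}\label{prop:fail}
Let the errors have unit variance, $M\ge2$, $G(a)\neq0$, and let $\Phi_M$ have rank $M$. For any design, both
$\Ror$ and the $L_2(\Rp)$-risk of the estimator of CCPR are at least
\[
\frac{\sigma^2}{2a\,G(a)^2\,n}\left(\frac{M-1}{2eaT}\right)^{2M-2}.
\]
Assumption (A3) implies $T>(M-1)/(4ea)$ for large $n$. Conversely, (A3) holds for $t_i=iT/n$ if $T\ge4M/a$ and
$MT/n\to0$.
\end{proposition}

The data do not depend on the values of $f$ after time $T$. We therefore measure the loss on $[0,T]$, and
return to the half-line in Section~\ref{sec:asymp}.

\subsection{The collection of models}

For $m\ge0$ and $\ba=(a_1,\dots,a_m)\in[0,\infty)^m$, let
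\[
E(\ba)=\{u:(D+a_1)\cdots(D+a_m)u=0\},\qquad \lambda(\ba)=1+\sum_{j=1}^m a_j+\frac{m^2}{T}.
\]
For distinct rates, $E(\ba)$ is spanned by the functions $e^{-a_jt}$. For $\ba=(a,\dots,a)$, it is spanned by
$\phi_0,\dots,\phi_{m-1}$. For $m=0$ we write $\ba=\emptyset$, and $E(\emptyset)=\{0\}$.

A \emph{cell} of level $j\ge0$ is a dyadic interval $(k2^{-j},(k+1)2^{-j}]\subset(0,T]$. A \emph{partition}
$\cP$ is a finite set of disjoint cells with union $(0,\tau]$, where $\tau=\tau(\cP)\in\{0,1,\dots,T\}$.
Fix an integer $p\ge1$. Let $W(\cP)$ consist of the functions which are polynomials of degree less than $p$ on
each cell of $\cP$ and vanish on $(\tau,T]$. If $\cP$ has $n_j$ cells of level $j$, the complexity of the model
$E(\ba)+W(\cP)$ is
\begin{equation}\label{V}
V(\ba,\cP)=\lambda(\ba)^{2r}\log(e\lambda(\ba))+\min\Big(T,\sum_{j=1}^m\frac1{a_j}\Big)
+\sum_{j:\,n_j>0}4^{jr}n_j\log\frac{e\tau2^j}{n_j},
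\end{equation}
with $1/0=\infty$. The last sum applies the weights of Birg\'e and Massart (2001) level by level, as in
Johnstone and Paul (2014).

For $N\ge1$, let $\cC_N\subset L_2[0,T]$ be the union of all models with $V(\ba,\cP)\le N$, and define
$\rho_N\ge1$ by $\rho_N^{2r}\log(e\rho_N)=N$. Since $k\log(eK/k)$ increases in $k\in[1,K]$, every such model
satisfies
\begin{equation}\label{budget}
\lambda(\ba)\le\rho_N,\qquad \tau(\cP)\le N,\qquad |I|\ge1/\rho_N\ \text{ for all } I\in\cP .
\end{equation}

\subsection{Local statistics}

The construction depends on an integer $L\ge8$. Let $\cN$ be the set of numbers $N=1,2,4,\dots$ not exceeding
$(4rL^2\delta)^{-2r}$. For $N\in\cN$, put
\[
\tau_N=\min(T,(L+1)N),\qquad d_N(t)=\min(t,\tau_N-t).
\]
Start with the unit cells of $(0,\tau_N]$, and bisect a cell $I$ whenever
\begin{equation}\label{graded}
\rho_N|I|>\inf_{t\in I}\,(1+\rho_Nd_N(t))^{3/8}.
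\end{equation}
This process ends with a partition $\cG_N$ whose cells have length at least $1/(2\rho_N)\ge2rL^2\delta$.

Cut every cell $I$ with $|I|\ge2rL^2\delta$ into $L^2$ equal \emph{pieces} $K$, and every piece into $2r$ equal
parts. By \eqref{design}, one can fix $\lceil\nu|K|/(2r)\rceil$ disjoint $r$-tuples of indices, each having one
design point in every odd-numbered part of $K$. For $z\in\mathbb R^n$, let $D_Kz$ be $(r-1)!$ times the average,
over these tuples, of the divided difference of $z$ of order $r-1$. Let $\bar z_K$ be the mean of all $z_i$ with
$t_i\in K$. Define a quadratic form $S_I$ and a seminorm $|\cdot|_N$ by
\[
S_I(z)=\sum_{K\subset I}\left[|K|\,\bar z_K^2+|K|^{-1}(D_Kz)^2\right],\qquad
|z|_N^2=\max_{\cP}\sum_{I\in\cP}S_I(z).
\]
The first sum runs over the pieces of $I$. The maximum is taken over $\cP=\cG_N$ and all partitions with
$V(\emptyset,\cP)\le N$.

\subsection{Selection of the model via penalization}

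Given positive constants $C_0$ and $A$, the lack of fit of a function $\bar h\in L_2[0,T]$ is measured by
\[
\Psi(\bar h)=\max_{N\in\cN}\left(|y-X\bar h|_N^2-C_0\gamma^2N\right)_+ .
\]
Multiscale control of residuals goes back to Nemirovski (see Grasmair, Li and Munk, 2018), and the maximum of
positive parts is borrowed from Goldenshluger and Lepski (2011). Let $(\hat f,\bar f,\hat N)$ minimize, to within
$\gamma^2$, the criterion
\begin{equation}\label{crit}
\|\bar h-h\|_T^2+A\Psi(\bar h)+AC_0\gamma^2N
\end{equation}
over the triples $(h,\bar h,N)$ with $N\in\cN$, $h\in\cC_N$ and $\bar h\in L_2[0,T]$. The criterion is continuous
in $(h,\bar h)$, so a measurable choice can be made in a countable dense set. Our estimator is $\hat f$, extended
by zero after $T$. If $\cN$ is empty, we put $\hat f=0$.

\begin{theorem}\label{th:main}
Let (A1), (A2) and \eqref{design} hold, and let $0<\theta\le1$. There are constants $L,C_0,A,c,C$, depending only
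on $g,p,\kappa,\theta$, such that for all $n$, all $T$ and all $f\in L_2[0,T]$,
\begin{equation}\label{main}
\EE\|\hat f-f\|_T^2\le\inf\left[(1+\theta)\|f-u-w\|_T^2+C\,\frac{\sigma^2}{\nu}\,V(\ba,\cP)\right].
\end{equation}
The infimum is over all $(\ba,\cP)$ with $V(\ba,\cP)\le c\,\delta^{-2r}$, all $u\in E(\ba)$ and all $w\in W(\cP)$.
Without (A2), the same holds with constants which also depend on $T$.
\end{theorem}

For regular designs and fixed $\sigma$, the restriction on $V$ excludes only models whose penalty tends to
infinity as $T/n\to0$. In the corollaries below, (A1) and (A2) are assumed, the design is regular, and constants
may also depend on $a$ and $c_d$. The first one keeps only the Laguerre models in \eqref{main}.

\begin{corollary}\label{cor:lag}
Let $\mu_m=m+T^{-1}\min(m,\log n)^2$. For all $f\in L_2(\Rp)$ and all $m\ge1$ with
$\mu_m^{2r}\log(e\mu_m)\le c(n/T)^{2r}$,
\[
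\EE\|\hat f-f\|_T^2\le(1+2\theta)\|f-f_m\|_T^2+C\,\frac{\sigma^2T}{n}\,\mu_m^{2r}\log(e\mu_m)+Cn^{-4}\|f\|_\Rp^2 .
\]
\end{corollary}

If $T\ge\log n$ or $m\ge\log^2n$, then $\mu_m\le2m$. The second term is then of order
$\sigma^2Tn^{-1}m^{2r}\log(em)$. CCPR obtain this order under (A3), hence only for $T\ge c\,n^{(1+\eta)/3}$.

\section{Asymptotic bounds for the risk and optimality}\label{sec:asymp}

\subsection{Comparison with the Laguerre oracle}

In this subsection $\sigma$ is fixed, $n\to\infty$ and $T/n\to0$. The next statement gives the conclusion of
Theorem 2 of CCPR, for the same loss, without (A0).

\begin{corollary}\label{cor:ccpr}
Let (A3) hold and let $m_0$ attain the minimum in \eqref{oracle}. There is a constant $C$ such that, for every
$f\in L_2(\Rp)$ and all sufficiently large $n$,
\[
\EE\|\hat f-f\|_\Rp^2\le C\log(em_0)\,\Ror .
\]
\end{corollary}

The same estimator has the following rates, whether or not $T$ is bounded.

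\begin{corollary}\label{cor:rates}
Put $x_n=(T/n)\log(n/T)$ and $R_n(f)=\EE\|\hat f-f\|_T^2$.
\begin{itemize}
\item[(i)] For $s>0$, $R_n(f)=O(x_n^{s/(s+r)})$ uniformly over $\sum_k(k+1)^{2s}\langle f,\phi_k\rangle^2\le1$.
\item[(ii)] If $f$ is a finite linear combination of decaying exponentials, with unknown number of terms and
unknown rates, then $R_n(f)=O(T/n)$.
\item[(iii)] If $s\in\{1,\dots,p\}$ and $T^2/n\to0$, then $R_n(f)=O((T^2/n)^{2s/(2s+2r+1)})$ uniformly over
$\|f^{(s)}\|_T\le1$.
\item[(iv)] Let $f(t)=(t_*-t)^\alpha\mathbf 1\{t\le t_*\}$, where $0<t_*<1$ and $\alpha\in\{0,\dots,p-1\}$, and put
$s=\alpha+1/2$. Then $\EE\|\hat f-f\|_\Rp^2=O(x_n^{s/(s+r)})$. On the other hand, under (A3),
$\Ror\ge c_\zeta(T/n)^\zeta$ for every $\zeta>s/(s+2r)$.
\end{itemize}
\end{corollary}

The rate in (iii) is the minimax rate of Abramovich \emph{et al.} (2013), obtained here with no smoothness of $g$
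beyond (A1). In (iv), the ratio of the risk to $\Ror$ tends to zero as a power of $T/n$. For example, when $r=1$
and $f$ is an indicator function, the two exponents are $1/3$ and $1/5$. When $\alpha\ge3$ and $g(t)=e^{-t}$, the
example also satisfies (A0).

\begin{remark}\label{rem:window}
Removing (A3) also improves the rate for the loss on the half-line, because a shorter window can be used.
On the class in (i), take $m\asymp n^{1/(2s+2r+1)}$ and $T=\lceil(8m/a)\log n\rceil$. Corollary~\ref{cor:lag} and
inequality \eqref{tail} below give $\EE\|\hat f-f\|_\Rp^2=O(n^{-2s/(2s+2r+1)}\log^2n)$. Under (A3), inequality
\eqref{vm} below and the functions $(k+1)^{-s}\phi_k$ show that the supremum of $\Ror$ over the class is at least
$c(T/n)^{s/(s+r)}\ge c\,n^{-2s/(3s+3r)}$. This is larger by a power of $n$.
\end{remark}

\subsection{Optimality of the penalty for Laguerre models}

For $\ba=(a,\dots,a)$ one has $\lambda(\ba)=1+ma+m^2/T$. Up to the logarithm, the penalty therefore changes from
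order $m^{2r}$ to order $(m^2/T)^{2r}$ when $m$ exceeds $aT$. The next theorem shows that this change is a feature
of the problem.

\begin{theorem}\label{th:lower}
Let (A1) hold, $t_i=iT/n$, and let the errors be standard Gaussian. There are $c,\lambda_*>0$, depending only on
$g$, with the following property. Let $a\ge0$, $m\ge r+3$, $\ba=(a,\dots,a)$, and suppose that
$\lambda=\lambda(\ba)\in[\lambda_*,n/T]$. Then every estimator $\tilde f$ whose $L_2[0,T]$-risk at $f=0$ is at most
$\lambda\sigma^2T/n$ satisfies
\[
\sup_{f\in E(\ba)}\EE\|\tilde f-f\|_T^2\ge c\,\frac{\sigma^2T}{n}\,\lambda^{2r}\log\lambda .
\]
\end{theorem}

An estimator satisfying \eqref{main} has risk $O(\sigma^2T/n)$ at zero. Hence the order of the first term in
\eqref{V} cannot be reduced on these models, whatever the length of the window.

\section{Discussion}\label{sec:disc}

On a short window the Laguerre functions remain useful for approximation. What fails is the estimation of their
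coefficients, which are integrals over the whole half-line. Criterion \eqref{crit} avoids this step, and so yields
one inequality which covers the Laguerre bounds, the Sobolev rates and the multi-exponential models. It also gives
a data-driven choice of the scale $a$ with a proved risk bound.

The result has some limitations. The constants depend on $g$ and have not been optimized. The criterion is convex
for a fixed model and a fixed $N$, but the search over models is much heavier than the triangular inversion of
CCPR, and we make no claim about numerical performance. Finally, our comparison concerns regular designs and
kernels satisfying (A1). Theorem 1 of CCPR can be stated without these conditions, and (A3) does not impose
regularity. For designs with large gaps, $\delta$ is large and Theorem~\ref{th:main} does not replace their result.

\section{Proofs}\label{sec:proofs}

We use two lemmas on exponential polynomials, which are proved in Appendix~\ref{app:exp}.

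\begin{lemma}\label{lem:bern}
Let $\tau>0$, $u\in E(\ba)$ and $\lambda\ge\sum_ja_j+m^2/\tau$. Then
\begin{itemize}
\item[(a)] $u(0)^2+u(\tau)^2\le2\lambda\|u\|_\tau^2$ and $\|u'\|_\tau\le2\lambda\|u\|_\tau$;
\item[(b)] $\int_0^\tau\min(t,\tau-t,\tau/4)\,u'(t)^2dt\le4\lambda\|u\|_\tau^2$;
\item[(c)] $\|u^{(k)}\|_{[x,\tau-x]}\le C_k\lambda^k(1+\lambda x)^{-k/2}\|u\|_\tau$ for $k\ge1$ and
$0\le x\le\tau/2$, where $C_k$ depends only on $k$.
\end{itemize}
\end{lemma}

\begin{lemma}\label{lem:time}
If all $a_j>0$ and $u\in E(\ba)$, then $\int_0^\infty t\,u(t)^2dt\le2\big(\sum_j1/a_j\big)\|u\|_\Rp^2$.
\end{lemma}

The space $E(\ba)$ is translation invariant. For $u$ in the span of $\phi_0,\dots,\phi_{m-1}$, Lemma~\ref{lem:time}
and Markov's inequality therefore give
\begin{equation}\label{half}
\|u\|^2_{[x+4m/a,\infty)}\le\tfrac12\|u\|^2_{[x,\infty)},\qquad x\ge0 .
\end{equation}

\subsection{Proof of Proposition \ref{prop:fail}}

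All the estimators of CCPR have the same coefficient on $\phi_0$, namely the first least squares coefficient
divided by $G(a)$. Its variance is $\sigma^2H/G(a)^2$, where $H$ is the first diagonal entry of
$(\Phi_M^T\Phi_M)^{-1}$. This variance is a lower bound for both risks. Moreover,
\[
H=\sup_u\frac{\langle u,\phi_0\rangle^2}{\sum_iu(t_i)^2},
\]
the supremum being over the nonzero $u$ in the span of $\phi_0,\dots,\phi_{M-1}$. Take $u(t)=(t/T)^{M-1}e^{-at}$.
The denominator is at most $n$, and $\langle u,\phi_0\rangle=(2a)^{-1/2}(M-1)!\,(2aT)^{1-M}$. Since $k!\ge(k/e)^k$,
\[
H\ge\frac1{2an}\left(\frac{M-1}{2eaT}\right)^{2M-2},
\]
which proves the first claim. If $T\le(M-1)/(4ea)$, then $nH/T\ge4^{M-1}/M$, which contradicts (A3) for large $n$.

For the converse, let $u$ be in the same span. By \eqref{half}, $\|u\|_T^2\ge\|u\|_\Rp^2/2$. By
Lemma~\ref{lem:bern}(a),
\[
\Big|\frac Tn\sum_iu(t_i)^2-\|u\|_T^2\Big|\le\frac{2T}n\|u\|_T\|u'\|_T\le C\,\frac{MT}n\|u\|_T^2 .
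\]
So the eigenvalues of $(T/n)\Phi_M^T\Phi_M$ lie in $[1/2-o(1),1+o(1)]$. \qed

\subsection{Proof of Theorem \ref{th:main}}

The proof rests on a deterministic lemma and a stochastic one, both proved in Appendix~\ref{app:lem}.

\begin{lemma}\label{lem:stab}
Under (A1), (A2) and \eqref{design}, for every $\vartheta>0$ there are $L$ and $C_1$, depending only on
$g,p,\vartheta$, such that for all $N\in\cN$, $v\in\cC_N-\cC_N$ and $\omega\in L_2[0,T]$,
\[
|\langle v,\omega\rangle_T|\le\|v\|_T\left(\vartheta\|\omega\|_T+C_1|X\omega|_N\right).
\]
Without (A2), the same holds with $L$ and $C_1$ also depending on $T$.
\end{lemma}

\begin{lemma}\label{lem:noise}
There is $C_0$, depending only on $r,L,\kappa$, for which $\EE\Psi(f)\le C_0\gamma^2$.
\end{lemma}

Put $\vartheta=\theta/36$, take $L,C_1,C_0$ from these lemmas, and set $A=8C_1^2/\vartheta^2$. In this proof,
$\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L_2[0,T]$. Fix $N\in\cN$ and $h\in\cC_N$, and let
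\[
R=\|f-h\|^2+A\Psi(f)+AC_0\gamma^2N+\gamma^2 .
\]
Comparing $(\hat f,\bar f,\hat N)$ with the triples $(h,f,N)$ and $(h,\bar f,N)$ in \eqref{crit}, we obtain
\begin{align}
\|\bar f-\hat f\|^2+A\Psi(\bar f)+AC_0\gamma^2\hat N&\le R,\label{cmp1}\\
\|\bar f-\hat f\|^2-\|\bar f-h\|^2&\le AC_0\gamma^2N+\gamma^2.\label{cmp2}
\end{align}
Let $N^*=\max(N,\hat N)$, $v=\hat f-h\in\cC_{N^*}-\cC_{N^*}$ and $\omega=\bar f-f$. Each of $\Psi(f)$,
$\Psi(\bar f)$ and $C_0\gamma^2N^*$ is at most $R/A$. Hence
\[
|X\omega|_{N^*}^2\le2|y-X\bar f|_{N^*}^2+2|y-Xf|_{N^*}^2\le4C_0\gamma^2N^*+2\Psi(\bar f)+2\Psi(f)\le8R/A,
\]
and Lemma~\ref{lem:stab} gives
\begin{equation}\label{cross}
|\langle v,\omega\rangle|\le\vartheta\|v\|\big(\|\omega\|+\sqrt R\big).
\end{equation}
By \eqref{cmp1}, $\|\omega-v\|\le\|\bar f-\hat f\|+\|f-h\|\le2\sqrt R$. Writing
$\|v\|^2=\langle v,\omega\rangle+\langle v,v-\omega\rangle$, we deduce that
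$\|v\|\le\vartheta(\|v\|+3\sqrt R)+2\sqrt R$. Thus $\|v\|\le3\sqrt R$ and $\|\omega\|\le5\sqrt R$, so that
\eqref{cross} yields $|\langle v,\omega\rangle|\le18\vartheta R$. Together with \eqref{cmp2}, this gives
\[
\|\hat f-f\|^2=\|h-f\|^2+\|\bar f-\hat f\|^2-\|\bar f-h\|^2+2\langle v,\omega\rangle\le(1+\theta)R .
\]
By Lemma~\ref{lem:noise}, $\EE R\le\|f-h\|^2+C\gamma^2N$. Finally, if $V=V(\ba,\cP)\le\frac12(4rL^2\delta)^{-2r}$,
then some $N\in\cN$ satisfies $V\le N<2V$, and one can take $h=u+w$. \qed

\subsection{Proofs of the corollaries}

\noindent{\bf Proof of Corollary \ref{cor:lag}.}
We may take $c\le1$, so that $m\le n$. Let $d=\lceil8\sqrt{maT}+2\log n\rceil$. In the expansions
\[
\phi_k(t)=\sqrt{2a}\,e^{-at}\sum_{j=0}^k\binom kj\frac{(-2at)^j}{j!},\qquad k<m,
\]
delete the terms with $j\ge d$, if there are any. This turns $f_m$ into a function $u\in E(\ba)$, where
$\ba=(a,\dots,a)$ has length $\min(m,d)$. For $t\le T$, a deleted term of the sum is bounded by
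$(2amT)^j/(j!)^2\le(2e^2amT/j^2)^j\le4^{-j}$. Consequently,
\[
\|f_m-u\|_T\le2\sqrt m\,4^{-d}\|f\|_\Rp\le2n^{-2}\|f\|_\Rp .
\]
Also $\min(m,d)^2/T\le C\mu_m$, so $\lambda(\ba)\le C\mu_m$ and $V(\ba,\emptyset)\le C\mu_m^{2r}\log(e\mu_m)$.
Apply Theorem~\ref{th:main} with this $u$ and $w=0$, and use
$\|f-u\|_T^2\le(1+\theta/2)\|f-f_m\|_T^2+(1+2/\theta)\|f_m-u\|_T^2$. \qed

\medskip\noindent{\bf Proof of Corollary \ref{cor:ccpr}.}
Under (A1)--(A3),
\begin{equation}\label{vm}
c\,m^{2r}\le v_m^2\le C\,m^{2r},\qquad 1\le m\le M .
\end{equation}
For large $m$ this is Lemma 4 of CCPR. For bounded $m$ it follows from (A3), since the triangular system is then
fixed and invertible. Iterating \eqref{half} gives, for every $m$,
\begin{equation}\label{tail}
\|f\|^2_{[T,\infty)}\le2\|f-f_m\|_\Rp^2+2^{2-aT/(4m)}\|f\|_\Rp^2 .
\end{equation}
Taking $m=1$ in \eqref{oracle} shows that $\Ror=O(1)$, so $m_0=O(\sqrt{n/T})$ by \eqref{vm}. By
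Proposition~\ref{prop:fail}, $T\ge cM$, and therefore $m_0/T=O(\sqrt{n/M^3})=O(n^{-\eta/2})$. For large $n$,
Corollary~\ref{cor:lag} thus applies to $m_0$, with $\mu_{m_0}\le2m_0$. Add \eqref{tail} with $m=m_0$ and use
\eqref{vm}. The two terms containing $\|f\|_\Rp^2$ are $o(1/n)=o(\Ror)$. \qed

\medskip\noindent{\bf Proof of Corollary \ref{cor:rates}.}
All the models below have complexity $o(n/T)$, so they are admissible for large $n$.

(i) Apply Corollary~\ref{cor:lag} with $m=\lceil x_n^{-1/(2s+2r)}\rceil$. The squared bias is at most $m^{-2s}$.
For large $n$, either $T\ge\log n$ or $m\ge\log^2n$, so $\mu_m\le2m$.

(ii) Take $u=f$ and $w=0$. The complexity is bounded uniformly in $T$.

(iii) Take $u=0$ and the partition of $(0,T]$ into the cells of level $j$. The complexity is $1+T2^{j(2r+1)}$,
and by Taylor's formula the squared bias is at most $C4^{-js}$. Choose $2^j\asymp(n/T^2)^{1/(2s+2r+1)}$.

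(iv) Start from $(0,1]$ and bisect $j$ times the cell containing $t_*$. There are at most two cells of each level,
so $V\le C(j+1)4^{jr}$. Let $w=0$ on the cell containing $t_*$, and $w=f$ elsewhere. The squared bias is at most
$4^{-js}$. The choice $4^j\asymp x_n^{-1/(s+r)}$ proves the upper bound, as $f$ and $\hat f$ vanish after $T$.

For the lower bound, fix an integer $k>\alpha$ and $\psi\in C_c^\infty(-1,1)$ with $\psi^{(k-\alpha-1)}(0)=1$.
For $0<x\le t_*/2$, put $\psi_x(t)=x^{-1/2}\psi^{(k)}((t-t_*)/x)$. The norm of $\psi_x$ does not depend on $x$.
Lemma~\ref{lem:bern}(c), with $\tau=m+1$ and $\lambda=(a+1)m$, gives $\|f_m^{(k)}\|_{[t_*/2,3t_*/2]}\le Cm^{k/2}$.
Integrating by parts,
\[
\langle f,\psi_x\rangle=\alpha!\,x^s,\qquad|\langle f_m,\psi_x\rangle|\le Cx^km^{k/2}.
\]
Choosing $x=c\,m^{-k/(2k-2s)}$ with a small $c$, we get $\|f-f_m\|_\Rp^2\ge c\,m^{-s'}$ for all $m$, where
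$s'=sk/(k-s)$. By \eqref{vm}, $\Ror\ge c(T/n)^{s'/(s'+2r)}$. It remains to note that $s'\to s$ as $k\to\infty$. \qed

\subsection{Proof of Theorem \ref{th:lower}}

We first find an element of $E(\ba)$ which is strongly damped by the convolution. Assume $\lambda_*\ge2$. Let
$k=\lfloor(m-r-1)/2\rfloor\ge m/(r+4)$ and $b=a+k/T$, so that $kb\ge c\lambda$. Let $P$ be the reproducing kernel
at $0$ of the polynomials of degree at most $k$ for the weight $t^{2r}e^{-2bt}$, normalized by
$\int_0^\infty t^{2r}P(t)^2e^{-2bt}dt=1$. The generalized Laguerre polynomial $L_i^{(2r)}$ has value
$\binom{i+2r}i$ at $0$ and squared norm $(i+2r)!/i!$ for the weight $t^{2r}e^{-t}$. Hence
\[
P(0)^2=\frac{(2b)^{2r+1}}{(2r)!}\sum_{i=0}^k\binom{i+2r}{i}\ge c(kb)^{2r+1}\ge c\lambda^{2r+1}.
\]
Put $U(t)=t^rP(t)(1-t/T)^ke^{-at}$ and $u=U^{(r)}$. Both belong to $E(\ba)$, because $r+2k<m$. Since
$1-t/T\le e^{-t/T}$, we have $\|U\|_T\le1$. As $u(0)=r!P(0)$, Lemma~\ref{lem:bern}(a) gives
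$\|u\|_T^2\ge c\lambda^{2r}$ and $\|U'\|_T\le2\lambda$.

The function $U$ vanishes to order $r$ at $0$, so $q=g*u$ satisfies $q=B_rU+g^{(r)}*U$ and $q'=B_rU'+g^{(r)}*U'$.
Using $\lambda\le n/T$, we obtain
\[
\sum_iq(t_i)^2\le\frac{2n}T\|q\|_T^2+\frac{2T}n\|q'\|_T^2\le C\,\frac nT .
\]
Therefore a suitable multiple $f_*$ of $u$ satisfies
\[
\sum_i(g*f_*)(t_i)^2\le\tfrac12\sigma^2\log\lambda,\qquad\|f_*\|_T^2\ge c\,\sigma^2(T/n)\lambda^{2r}\log\lambda .
\]
We finish with the two-point argument of Lepski (1990) and Brown and Low (1996). Under $f=0$, the likelihood ratio
of $f_*$ has second moment at most $\lambda^{1/2}$. By the Cauchy--Schwarz inequality,
$\EE_{f_*}\|\tilde f\|_T\le\lambda^{3/4}\sigma\sqrt{T/n}$, which is at most $\|f_*\|_T/2$ if $\lambda_*$ is large.
Thus $\EE_{f_*}\|\tilde f-f_*\|_T^2\ge\|f_*\|_T^2/4$. \qed

\appendix
\section{Supplementary materials}

\subsection{Inequalities for exponential polynomials}\label{app:exp}

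Up to constants, part (a) of Lemma~\ref{lem:bern} is due to Erd\'elyi (2007). Bernstein inequalities in the interior
with the factor $m/x$ are in Erd\'elyi (2000); we need the factor $\sqrt{\lambda/x}$, which follows from (b).
We expand the derivative in an orthonormalized exponential system, as Borwein, Erd\'elyi and Zhang (1994) do for
M\"untz polynomials, and then let the interval shrink. The determinant identities in Step 1 are classical. The
recursion used there is a form of the Harish-Chandra--Itzykson--Zuber formula.

\medskip\noindent{\bf Proof of Lemma \ref{lem:bern}.}
A solution of $\prod_j(D+a_j)u=0$ with given initial data depends continuously on $\ba$, together with its
derivatives. So we may assume that the rates are distinct. Let $E_j$ be the span of $e^{-a_1t},\dots,e^{-a_jt}$.
For an interval $[x,y]$ of length $\ell$, let $\psi_1,\dots,\psi_m$ be the Gram--Schmidt orthonormalization of the
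exponentials in $L_2[x,y]$, and put $K_j(s,t)=\sum_{i\le j}\psi_i(s)\psi_i(t)$.

\emph{Step 1: $|K_j(x,y)|\le j/\ell$.}
Let $\mathbf e(t)=(e^{-a_it})_{i\le j}$ and $\Gamma(x,y)=\int_x^y\mathbf e\mathbf e^Tdt$. Then
$K_j(s,t)=\mathbf e(s)^T\Gamma^{-1}\mathbf e(t)$, and differentiation gives
\[
\partial_y\log\det\Gamma=K_j(y,y),\qquad\partial_x\partial_y\log\det\Gamma=K_j(x,y)^2 .
\]
Also $\det\Gamma(x,y)=e^{-2x(a_1+\dots+a_j)}\Delta(y-x)$, where $\Delta(\ell)=\det\Gamma(0,\ell)$. Hence
$K_j(x,y)^2=-(\log\Delta)''(\ell)$, and it suffices to show that $\ell^{-j^2}\Delta(\ell)$ is log-convex in $\ell$.

Let $F_j(\ba;\mathbf s)=\det(e^{-a_ks_i})_{i,k\le j}$. By Andr\'eief's identity,
\[
\ell^{-j^2}\Delta(\ell)=\int_{0<s_1<\dots<s_j<1}\left[\ell^{-j(j-1)/2}F_j(\ba;\ell\mathbf s)\right]^2d\mathbf s .
\]
Products and integrals of log-convex functions are log-convex. So it is enough to prove, for any distinct real
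rates, that the bracket has constant sign on $s_1<\dots<s_j$ and that its modulus is log-convex in $\ell$. This is
clear for $j=1$. For $j>1$, put $b_k=a_{k+1}-a_1$, factor $e^{-a_1\ell s_i}$ out of row $i$, and subtract
consecutive rows. This gives
\[
F_j(\ba;\ell\mathbf s)=e^{-a_1\ell\sum_is_i}\,\ell^{j-1}\prod_{k<j}(-b_k)
\int_{s_1}^{s_2}\!\cdots\!\int_{s_{j-1}}^{s_j}F_{j-1}(\mathbf b;\ell\mathbf z)\,d\mathbf z ,
\]
and the claim follows by induction.

\emph{Step 2: values at the endpoints.}
By Step 1, $|\psi_j(x)\psi_j(y)|\le(2j-1)/\ell$. Since $\psi_j'+a_j\psi_j\in E_{j-1}$, we also have
$\psi_j(y)^2-\psi_j(x)^2=2\langle\psi_j',\psi_j\rangle=-2a_j$. Therefore
\begin{equation}\label{ends}
\Lambda_j:=\psi_j(x)^2+\psi_j(y)^2\le2a_j+2(2j-1)/\ell .
\end{equation}

\emph{Step 3: the derivative.}
Write $u=\sum_kc_k\psi_k$, $u_j=\sum_{k>j}c_k\psi_k$ and $\beta_j=u_j(x)^2+u_j(y)^2$. Each $E_j$ is invariant
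under $D$. Thus $\langle\psi_k',\psi_j\rangle$ equals $0$ for $k<j$, equals $\frac12[\psi_j^2]_x^y$ for $k=j$, and,
by integration by parts, equals $[\psi_k\psi_j]_x^y$ for $k>j$. It follows that
$\langle u',\psi_j\rangle=\frac12[\psi_j(u_{j-1}+u_j)]_x^y$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{deriv}
\|u'\|^2_{[x,y]}\le\frac12\sum_{j=1}^m\Lambda_j(\beta_{j-1}+\beta_j).
\end{equation}
For $[x,y]=[0,\tau]$, \eqref{ends} gives $\sum_j\Lambda_j\le2\lambda$, hence $\beta_j\le2\lambda\|u\|_\tau^2$ for
all $j\ge0$. This and \eqref{deriv} prove (a).

Now take $y=\tau-x$ and let $x$ vary in $[0,\tau/4]$. Put $R_j(x)=\min_{z\in E_j}\|u-z\|^2_{[x,\tau-x]}$. The
minimizer is smooth in $x$ and its residual is $u_j$. Since $u_j$ is orthogonal to $E_j$, we get
$R_j'(x)=-\beta_j$. Consequently,
\[
\int_0^{\tau/4}\beta_j\,dx\le R_j(0)\le\|u\|_\tau^2 .
\]
In this range $\ell\ge\tau/2$, so $\Lambda_j\le2a_j+4(2j-1)/\tau$, and these bounds sum to at most $4\lambda$.
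Integrating \eqref{deriv} over $x$ proves (b).

If $\lambda x\le1$, then (c) follows by applying (a) $k$ times. Otherwise, put $x'=x/(2k)$ and
$I_i=[ix',\tau-ix']$. For $i<k$ we have $|I_i|\ge\max(\tau/2,4x')$. Part (b), applied on $I_i$ with $2\lambda$ in
place of $\lambda$, gives $\|u^{(i+1)}\|^2_{I_{i+1}}\le(8\lambda/x')\|u^{(i)}\|^2_{I_i}$. Chaining these $k$
inequalities proves (c). \qed

\medskip\noindent{\bf Proof of Lemma \ref{lem:time}.}
We use the classical cascade of all-pass filters. Set $u_0=u$ and, for $j=1,\dots,m$,
\[
z_j(t)=\int_0^\infty e^{-a_js}u_{j-1}(t+s)\,ds,\qquad u_j=(D+a_j)z_j .
\]
These operations preserve $E(\ba)$ and commute, so $u_m=0$. Since $u_{j-1}=a_jz_j-z_j'$, we have
$u_{j-1}^2-u_j^2=-2a_j(z_j^2)'$. Integration gives $\|u_j\|_\Rp\le\|u_{j-1}\|_\Rp$, and integration against $t$
gives
\[
\int_0^\infty t\,(u_{j-1}^2-u_j^2)\,dt=2a_j\|z_j\|_\Rp^2\le\frac2{a_j}\|u_{j-1}\|_\Rp^2\le\frac2{a_j}\|u\|_\Rp^2 .
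\]
Summing over $j$ completes the proof. \qed

\subsection{Proofs of the stability and deviation lemmas}\label{app:lem}

We use the standard interpolation inequality: for an interval $I$, $0<x\le|I|$ and $1\le i\le k$,
\begin{equation}\label{interp}
x^i\|v^{(i)}\|_I\le C_k\big(\|v\|_I+x^k\|v^{(k)}\|_I\big).
\end{equation}
For a given $N$, we abbreviate $\rho=\rho_N$, $\tau=\tau_N$ and $d=d_N$.

\medskip\noindent{\bf Proof of Lemma \ref{lem:stab}.}
In this proof, constants denoted by $C$ depend only on $g$ and $p$, and not on $L$. Let $v$ be the difference of
elements of two models $(\ba,\cP)$ and $(\ba',\cP')$ of complexity at most $N$. Write $v=u+w$, where $u$ belongs to
the space $E$ of the concatenated vector $(\ba,\ba')$, and $w\in W(\cP)+W(\cP')$.

\emph{Step 1: reduction to $[0,\tau]$.}
Suppose that $\tau<T$. Then $\tau=(L+1)N$ and $N<T$, so \eqref{V} implies $\sum1/a_j\le N$ and $\sum1/a_j'\le N$.
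Lemma~\ref{lem:time}, applied to $u(N+\cdot)$, gives $\|u\|^2_{[\tau,\infty)}\le(4/L)\|u\|^2_{[N,\infty)}$.
As $L\ge8$, it follows that $\|u\|^2_{[\tau,\infty)}\le(8/L)\|u\|^2_{[N,\tau]}$. By \eqref{budget}, $v=u$ on
$(N,T]$. Hence
\begin{equation}\label{vtail}
\|v\|^2_{[\tau,T]}\le(8/L)\|v\|_T^2 .
\end{equation}
Moreover, $m^2\le(\sum a_j)(\sum1/a_j)\le\rho\tau$, and likewise for $\ba'$. If $\tau=T$, then \eqref{vtail} is
trivial and $m^2\le\rho\tau$ follows from \eqref{budget}. In both cases, Lemma~\ref{lem:bern} applies on $[0,\tau]$
with $\lambda=6\rho$, to $u$ and to all its derivatives.

\emph{Step 2: an inverse inequality for $v$.}
Let $\cQ$ be the common refinement of $\cG_N$, $\cP$ and $\cP'$. Two cells are either nested or disjoint, so $\cQ$
is a partition of $(0,\tau]$ and each of its cells belongs to one of these three partitions. Its cells have length
at least $1/(2\rho)$, and $v^{(k)}=u^{(k)}$ inside each of them for $k\ge p$. Apply \eqref{interp} on each cell,
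with $i=p$, $k=p+1$ and $x\le1/(2\rho)$, and sum the squares. With Lemma~\ref{lem:bern}(a), this gives
\[
\|u^{(p)}\|_\tau\le Cx^{-p}\|v\|_\tau+Cx\|u^{(p+1)}\|_\tau\le Cx^{-p}\|v\|_\tau+12Cx\rho\|u^{(p)}\|_\tau .
\]
Choosing $x$ to be a small multiple of $1/\rho$, we obtain $\|u^{(p)}\|_\tau\le C\rho^p\|v\|_\tau$.

No cell of $\cG_N$ satisfies \eqref{graded}, so $\rho|I|\le(1+\rho d(t))^{3/8}$ for $t\in I\in\cQ$. By
Lemma~\ref{lem:bern}(c), applied to $u^{(p)}$ with $k=4p$, the integral of $(u^{(5p)})^2$ over the set
$\{1+\rho d\ge2^i\}$ is at most $C\rho^{10p}2^{-4pi}\|v\|_\tau^2$. Therefore
\[
\sum_{I\in\cQ}|I|^{10p}\|v^{(5p)}\|_I^2\le\rho^{-10p}\int_0^\tau(1+\rho d)^{15p/4}(u^{(5p)})^2dt
\le C\sum_{i\ge0}2^{-pi/4}\|v\|_\tau^2\le C\|v\|_\tau^2 .
\]
By \eqref{interp} with $x=|I|$, $i=1$ and $k=5p$, we conclude that
$\sum_{I\in\cQ}|I|^2\|v'\|_I^2\le C\|v\|_\tau^2$.

Split each $I\in\cQ$ into $L$ equal intervals $J$, so that each $J$ consists of $L$ pieces. Let $\Pi$ be the
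orthogonal projection in $L_2[0,\tau]$ on the functions which are constant on every $J$. Poincar\'e's inequality
gives $\|v-\Pi v\|_\tau\le CL^{-1}\|v\|_\tau$. Together with \eqref{vtail}, this yields
\begin{equation}\label{proj}
|\langle v,\omega\rangle_T|\le\|v\|_T\big(\|\Pi\omega\|_\tau+CL^{-1/2}\|\omega\|_T\big).
\end{equation}

\emph{Step 3: the local statistics.}
Put $Q=g*\omega$. By (A1), $Q^{(r-1)}$ is absolutely continuous and
\begin{equation}\label{second}
Q^{(r)}=B_r\omega+g^{(r)}*\omega .
\end{equation}
Young's inequality and \eqref{interp} give $\|Q'\|_\tau+\|Q^{(r)}\|_\tau\le C\|\omega\|_\tau$. Let $z=X\omega$ and
$S=\sum_{I\in\cQ}S_I(z)$, and note that $S\le3|z|_N^2$.

By the mean value theorem for divided differences, $D_Kz$ is an average of values of $Q^{(r-1)}$ on $K$. So it
differs from any value of $Q^{(r-1)}$ on the closure of $K$ by at most $|K|^{1/2}\|Q^{(r)}\|_K$. If $K'$ and $K''$
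are the first and the last piece of $J$, then
\[
|J|^{-1/2}\Big|\int_JQ^{(r)}dt\Big|\le|J|^{-1/2}\big(|D_{K'}z|+|D_{K''}z|\big)+2L^{-1/2}\|Q^{(r)}\|_J .
\]
Similarly, $\|Q\|_K\le|K|^{1/2}|\bar z_K|+|K|\,\|Q'\|_K$, where $|K|\le L^{-2}$. Summing the squares, we get
\begin{equation}\label{local}
\|\Pi Q^{(r)}\|_\tau\le2\sqrt S+CL^{-1/2}\|\omega\|_\tau,\qquad\|Q\|_\tau\le\sqrt S+CL^{-2}\|\omega\|_\tau .
\end{equation}

\emph{Step 4: the convolution term in \eqref{second}.}
We claim that for every $\beta>0$ there is $C_\beta$, depending only on $g$ and $\beta$, such that
\begin{equation}\label{kernel}
\|g^{(r)}*\omega\|_\tau\le\beta\|\omega\|_\tau+C_\beta\|Q\|_\tau .
\end{equation}
Choose $\psi\in C_c^\infty(0,\infty)$ within $\beta$ of $g^{(r)}$ in $L_1$. Its Laplace transform $\tilde\psi$ is
$O((1+|s|)^{-r})$ on ${\rm Re}\,s\ge0$. The function $s^rG(s)-B_r$ is the Laplace transform of $g^{(r)}$, so it
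tends to zero as $|s|\to\infty$ in this half-plane. With (A2), this gives $|G(s)|\ge c(1+|s|)^{-r}$, and
$\tilde\psi/G$ is bounded and analytic. By the Paley--Wiener theorem, multiplication by $\tilde\psi/G$ defines a
bounded causal operator on $L_2(\Rp)$, which maps $g*\omega$ to $\psi*\omega$ (with $\omega$ extended by zero).
By causality, $\|\psi*\omega\|_\tau\le\sup|\tilde\psi/G|\,\|Q\|_\tau$, and \eqref{kernel} follows.

If (A2) fails, $G$ still has no zeros in some half-plane ${\rm Re}\,s\ge s_0$. The same argument, applied after
multiplying $g$, $\psi$ and $\omega$ by $e^{-s_0t}$, gives \eqref{kernel} with an extra factor $e^{s_0T}$ in
$C_\beta$.

Combining \eqref{second}--\eqref{kernel}, we obtain
\[
\|\Pi\omega\|_\tau\le C(1+C_\beta)|X\omega|_N+C\big(\beta+L^{-1/2}+C_\beta L^{-2}\big)\|\omega\|_T .
\]
Insert this in \eqref{proj}, choose $\beta$ small, and then choose $L$ large. \qed

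\medskip\noindent{\bf Proof of Lemma \ref{lem:noise}.}
Here the constants depend on $r,L,\kappa$. The points of a tuple in $K$ are at least $|K|/(2r)$ apart, and there
are at least $\nu|K|/(2r)$ disjoint tuples. So $S_I(\varepsilon)$ is a sum of $2L^2$ squared linear forms, whose
coefficient vectors have squared norms at most $b=C|I|^{-2r}/\nu$. Each such form $Z$ is sub-Gaussian and satisfies
$\EE\exp(Z^2/(4\kappa b))\le2$. By convexity, there is $C'$ such that
\[
\xi_I=\nu|I|^{2r}S_I(\varepsilon)/C'\quad\text{satisfies}\quad\EE e^{\xi_I}\le2 .
\]
These variables are independent for disjoint cells. Fix $N\in\cN$ and $x>0$. We bound
$\sum_I|I|^{-2r}\xi_I$ for the two kinds of partitions in the definition of $|\cdot|_N$.

\emph{The graded partition.}
If $I\in\cG_N$ and $|I|<1$, the parent of $I$ satisfies \eqref{graded}. Hence, for $t\in I$,
\[
(1+\rho d(t))^{3/8}\le2\rho|I|+(2\rho|I|)^{3/8}\le4\rho|I| .
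\]
Since $3(2r+1)/8\ge9/8$, it follows that
\[
\sum_{I\in\cG_N}|I|^{-2r}\le\tau+(4\rho)^{2r+1}\int_0^\tau(1+\rho d(t))^{-9/8}dt\le\tau+C\rho^{2r}\le CN .
\]
The weights $\pi_I=(2\rho|I|)^{-2r}$ are at most one, so $\EE\exp(\sum\pi_I\xi_I)\le2^{\sum\pi_I}$ by independence
and Jensen's inequality. Thus, with probability at least $1-e^{-x}$,
\[
\sum_{I\in\cG_N}|I|^{-2r}\xi_I\le CN+(2\rho)^{2r}x .
\]

\emph{Partitions with $V(\emptyset,\cP)\le N$.}
By \eqref{budget}, the right endpoint $\tau'=\tau(\cP)$ is at most $N$, and the levels $j$ which occur satisfy
$2^j\le\rho$. There are at most $N^2$ such pairs $(\tau',j)$. Fix one of them, and put
$H_k=k\log(e\tau'2^j/k)\ge k$ for $1\le k\le\tau'2^j$. There are at most $e^{H_k}$ sets of $k$ cells of level $j$
in $(0,\tau']$. The probability that $\sum\xi_I>3H_k+x$ for some $k$ and some such set is therefore at most
\[
\sum_ke^{H_k}2^ke^{-3H_k-x}\le e^{-x}\sum_{k\ge1}(2e^{-2})^k\le e^{-x}.
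\]
Multiply by $4^{jr}$, sum over the levels and use \eqref{V}. With probability at least $1-N^2e^{-x}$, all these
partitions satisfy $\sum_{I\in\cP}|I|^{-2r}\xi_I\le3N+2\rho^{2r}x$.

\emph{Conclusion.}
We have shown that
\[
\mathbb P\big(\nu|\varepsilon|_N^2>C(N+\rho^{2r}x)\big)\le2N^2e^{-x}.
\]
The definition of $\rho$ gives $\rho^{2r}\log N\le(2r+1)N$. Integrating the tail from $x=4\log N$, we obtain, for all
sufficiently large $C_0$,
\[
\EE\big(\nu|\varepsilon|_N^2-C_0N\big)_+\le C\rho^{2r}N^{-2}\le C/N .
\]
Since $y-Xf=\sigma\varepsilon$, summation over $N=1,2,4,\dots$ gives $\EE\Psi(f)\le2C\gamma^2$. It remains to take
$C_0\ge2C$. \qed

\end{document}
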